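\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{{\rm T}}
\newcommand{\dd}{{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Eigenvalue conditioning below the distance to defectivity]{The worst-case growth of eigenvalue condition numbers below the distance to defectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 65F35, 30C55}
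\keywords{Eigenvalue condition number, distance to defectivity, Wilkinson problem, pseudospectrum, univalent function, real perturbations.}

\begin{abstract}
Let $A$ be a matrix of order $n\ge2$ with simple spectrum, and let $w$ be its distance from the defective matrices in the Frobenius norm. We ask by how much a perturbation of norm $tw$, $0<t<1$, can multiply the largest eigenvalue condition number of $A$. For complex perturbations we prove that the worst factor over all $A$ is
$\min\{(1-t)^{-3},\,n(1-t)^{1/n-1}\}$
up to absolute constants, for every $n$ and every $t$. It equals $(1-t)^{-1/2}$ for $n=2$, and its supremum over $n$ is exactly $(1+t)/(1-t)^3$, the derivative of the Koebe function. In fact the condition number of each eigenvalue obeys both inequalities of Koebe's distortion theorem. As a consequence we find, up to absolute constants, the worst relative error made when $w$ is replaced by the distance to the matrices having an eigenvalue with condition number at least $1/\delta$. For real matrices, real perturbations and the real distance, the worst factor is infinite for every $t$ as soon as $n\ge3$.
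\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Let $\K$ be $\C$ or $\R$, let $n\ge2$, and suppose that $A\in\K^{n\times n}$ has $n$ distinct eigenvalues. Its distance to defectivity is
\[
w_\K(A)=\inf\{\|E\|_F\colon E\in\K^{n\times n},\ A+E \text{ is defective}\}\;.
\]
A simple eigenvalue with unit right and left eigenvectors $x$ and $y$ has condition number $\kappa=1/|y^Hx|$, which is also the norm of its spectral projector. Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN} approach $w_\K(A)$ through the nonincreasing function
\begin{equation}
\label{eq:r}
r(\eps)=\inf\{|y^Hx|\colon E\in\K^{n\times n},\ \|E\|_F\le\eps\}\;,
\end{equation}
where $x$ and $y$ run over the unit right and left eigenvectors of $A+E$ that belong to a common eigenvalue. They choose a threshold $\delta>0$ and approximate the \emph{$\delta$-distance to defectivity}
\[
\eps^{\delta,*}=\inf\{\eps\ge0\colon r(\eps)\le\delta\}\le w_\K(A)\;.
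\]
Their iteration rests on the generic behavior $r(\eps)\approx\gamma\sqrt{w_\K(A)-\eps}$ near coalescence. This describes one matrix at a time, on an interval whose length is not known in advance.

It is natural to ask what can be said about $r$ on the whole interval $[0,w_\K(A))$, and for all matrices at once. In particular, can $r$ become very small long before a defective matrix is within reach? To measure this we introduce
\begin{equation}
\label{eq:L}
L_n^\K(t)=\sup_A\frac{r(0)}{r(t\,w_\K(A))}\;,\qquad 0<t<1\;,
\end{equation}
where $A$ runs over the matrices in $\K^{n\times n}$ with distinct eigenvalues.

The literature on $w_\C(A)$ is reviewed in \cite{ABBO11,NP26}. Wilkinson \cite{Wil72} proved that $w_\C(A)\le\|A\|_2/\sqrt{\kappa^2-1}$, and Demmel \cite{Dem87} derived estimates of this kind by integrating differential inequalities for condition numbers. Applied to $A+E$, Wilkinson's inequality bounds $1/r(\eps)$ in terms of $\|A\|_2/(w_\C(A)-\eps)$. This gives no bound on \eqref{eq:L}, since $\|A\|_2/w_\C(A)$ is not controlled by $r(0)$. The usual non-asymptotic perturbation bounds, such as those in \cite{BDM93} and \cite[Proposition 1.1]{BGKS}, require $\|E\|$ to lie below an explicit threshold, which may be far smaller than $w_\C(A)$. We are not aware of an earlier bound on $L_n^\C(t)$ that is independent of $n$.

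Our purpose is to determine \eqref{eq:L}. In the complex case we prove that there is an absolute constant $c>0$ such that, for all $n\ge2$ and $0<t<1$,
\begin{equation}
\label{eq:law}
c\,\Phi_n(t)\le L_n^\C(t)\le10\,\Phi_n(t)\;,\qquad
\Phi_n(t)=\min\Big\{\frac1{(1-t)^3},\,\frac{n}{(1-t)^{1-1/n}}\Big\}\;,
\end{equation}
and that
\begin{equation}
\label{eq:limit}
\sup_{n\ge2}L_n^\C(t)=\lim_{n\to\infty}L_n^\C(t)=\frac{1+t}{(1-t)^3}\;.
\end{equation}
Thus in the worst case $r$ decays like a cube until $1-t$ is of order $n^{-1/2}$, and with exponent $1-1/n$ from there on. The square root is the worst case only for $n=2$. It follows that the complex $\delta$-distance approximates $w_\C(A)$ with relative error at most $(2\delta/r(0))^{1/3}$, and that the exponent $1/3$ cannot be improved uniformly in $n$. In the real case no such guarantee exists, because $L_n^\R(t)=\infty$ for all $n\ge3$ and all $t$.

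The upper bounds start from the fact that a nonconstant eigenvalue is a univalent function along a rank-one pencil, as long as no collision occurs. Colbrook \cite[Lemma 2.1]{Col26} has recently combined this fact with Koebe's quarter theorem to count eigenvalue collisions, and this is the closest work to ours in method. The use of univalent functions for the inverse branches of a polynomial is familiar from Smale \cite{Sma81}. Here we apply Bieberbach's inequality on all rank-one slices of a matrix ball, which gives a sharp estimate for perturbations of any rank. The lower bounds come from rational functions whose residues and critical values can be controlled simultaneously.

Section \ref{sec:2} contains the distortion theorem, and Section \ref{sec:3} the bound that depends on $n$. In Section \ref{sec:4} we construct nearly extremal matrices. These results are combined in Section \ref{sec:5}, where we prove \eqref{eq:law} and \eqref{eq:limit} and apply them to the $\delta$-distance. Real perturbations are the subject of Section \ref{sec:6}. A lemma on Chebyshev polynomials is proved in Appendix \ref{sec:A}.

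\section{The complex case}
\label{sec:2}

In this section and the next we write $w=w_\C(A)$. By \cite{AB05,ABBO11}, $w$ is also the $2$-norm distance from $A$ to the matrices with a multiple eigenvalue. Hence the eigenvalues of $A+E$ are $n$ holomorphic functions $\lambda_j(E)$ on the ball $\|E\|_2<w$, and no two of them ever agree. We denote their condition numbers by $\kappa_j(E)$. Since $A$ may be rescaled, we take $w=1$ in the proofs.

If $\mu$ is a simple eigenvalue of $B$ with spectral projector $P$, and $G$ is the group inverse of $B-\mu I$, then
\begin{equation}
\label{eq:res}
(zI-B)^{-1}=\frac{P}{z-\mu}-G+\mathcal O(z-\mu)\;.
\end{equation}
We use two classical facts about a function $\zeta+a_2\zeta^2+\cdots$ that is holomorphic and injective in the unit disc \cite[Chapter 2]{Dur83}. It satisfies Bieberbach's inequality $|a_2|\le2$, and by Koebe's theorem its image contains the open disc of radius $1/4$ about $0$.

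\begin{lemma}
\label{lem:univ}
Assume that $B+suv^H$ has distinct eigenvalues for all $s$ in an open disc containing $0$, and let $\mu(s)$ be a nonconstant eigenvalue branch on this disc. Then $\mu$ is injective, and it omits every eigenvalue of $B$ other than $\mu(0)$.
\end{lemma}

\begin{proof}
The function $\det(zI-B-suv^H)$ is affine in $s$. A number that is an eigenvalue for two values of $s$ is therefore an eigenvalue for all $s$, and it defines a constant branch. Since different branches do not meet, $\mu$ cannot take such a value.
\end{proof}

The key estimate confines $G$ to a ball that depends only on $E$.

\begin{proposition}
\label{prop:G}
Let $w=1$ and $\|E\|_2<1$, and let $G$ be the group inverse of $A+E-\lambda_j(E)I$. For $u,v\in\C^n$ set
\[
\alpha=u^H(I-EE^H)^{-1}u\;,\quad \alpha'=v^H(I-E^HE)^{-1}v\;,\quad \beta=v^HE^H(I-EE^H)^{-1}u\;.
\]
Then
\begin{equation}
\label{eq:G}
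|v^HGu+\beta|\le2\sqrt{\alpha\alpha'}\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be the spectral projector of $\lambda_j(E)$. By continuity we may assume that $p=v^HPu\ne0$. The matrix
\[
\mathcal H(E)=\begin{pmatrix}I&-E\\-E^H&I\end{pmatrix}
\]
is positive definite if and only if $\|E\|_2<1$. Block inversion gives
\[
\begin{pmatrix}u&0\\0&v\end{pmatrix}^H\mathcal H(E)^{-1}\begin{pmatrix}u&0\\0&v\end{pmatrix}
=\begin{pmatrix}\alpha&\bar\beta\\\beta&\alpha'\end{pmatrix}.
\]
Setting $\eta=\sqrt{\alpha\alpha'}$, we deduce that $|\beta|<\eta$ and that
\[
\frac{\det\mathcal H(E+suv^H)}{\det\mathcal H(E)}
=\det\begin{pmatrix}1-s\beta&-s\alpha'\\-\bar s\alpha&1-\bar s\bar\beta\end{pmatrix}
=|1-s\beta|^2-\eta^2|s|^2\;.
\]
The map $s(\zeta)=\zeta/(\eta+\beta\zeta)$ takes the unit disc conformally onto a disc containing $0$. On that disc the last expression equals $\eta^2(1-|\zeta|^2)/|\eta+\beta\zeta|^2>0$. Hence $\mathcal H(E+suv^H)$ remains positive definite there, that is, $\|E+suv^H\|_2<1$.

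Let $\mu(s)=\lambda_j(E+suv^H)$. As $\mu'(0)=p\ne0$, Lemma \ref{lem:univ} shows that $\mu(s(\zeta))$ is injective for $|\zeta|<1$. For small $s\neq0$ we have $s\,v^H(\mu(s)I-A-E)^{-1}u=1$, and \eqref{eq:res} gives $\mu(s)-\mu(0)=p\,(s-v^HGu\,s^2+\cdots)$. Therefore
\[
\mu(s(\zeta))-\mu(0)=\frac p\eta\Big(\zeta-\frac{v^HGu+\beta}{\eta}\,\zeta^2+\cdots\Big)\;,
\]
and \eqref{eq:G} is Bieberbach's inequality.
\end{proof}

\begin{theorem}[Distortion of the condition numbers]
\label{thm:koebe}
Let $A\in\C^{n\times n}$ have distinct eigenvalues, and let $\|E\|_2=t\,w_\C(A)$ with $t<1$. Then, for every $j$,
\begin{equation}
\label{eq:koebe}
\frac{1-t}{(1+t)^3}\le\frac{\kappa_j(E)}{\kappa_j(0)}\le\frac{1+t}{(1-t)^3}\;,
\qquad
|\lambda_j(E)-\lambda_j(0)|\le\frac{\kappa_j(0)\,\|E\|_2}{(1-t)^2}\;.
\end{equation}
\end{theorem}

\begin{proof}
Fix $D$ with $\|D\|_2=1$ and follow the eigenvalue $\lambda_j(tD)$ for $0\le t<1$. Choose unit eigenvectors with $y^Hx>0$, so that $P=\kappa\,xy^H$. From the standard formula $\dot P=-GDP-PDG$ and from $\dot\kappa=\Re(x^H\dot Py)$ we obtain, as in \cite[Lemma 2.1]{BGMN},
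\[
\frac{\dd}{\dd t}\log\kappa=-\Re(x^HGDx)-\Re(y^HDGy)\;.
\]
We apply Proposition \ref{prop:G}, with $E=tD$, to each of the two terms. Note that
\[
(I-t^2D^HD)^{-1}=I+t^2D^H(I-t^2DD^H)^{-1}D\;.
\]
For $(u,v)=(Dx,x)$ this gives $\alpha'=1+t^2\alpha$, and we also have $\beta=t\alpha$. For $(u,v)=(y,D^Hy)$ we find in the same way $\alpha=1+t^2\alpha'$ and $\beta=t\alpha'$. Thus each of $-\Re(x^HGDx)$ and $-\Re(y^HDGy)$ lies in an interval
\[
\Big[\,t\omega-2\sqrt{\omega+t^2\omega^2}\,,\ t\omega+2\sqrt{\omega+t^2\omega^2}\,\Big]\;,\qquad 0\le\omega\le\frac1{1-t^2}\;.
\]
These intervals grow with $\omega$, because the derivative of $2\sqrt{\omega+t^2\omega^2}$ is at least $2t$. Taking the largest $\omega$ we get
\[
-\frac{4-2t}{1-t^2}\le\frac{\dd}{\dd t}\log\kappa\le\frac{4+2t}{1-t^2}\;.
\]
Integration yields the bounds on $\kappa_j(E)$. The last bound follows from $|\dot\lambda_j|\le\kappa$ and $\int_0^t(1+s)(1-s)^{-3}\,\dd s=t(1-t)^{-2}$.
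\end{proof}

\begin{remark}
The method of \cite{BGMN} is local and follows one eigenvalue, which need not be the one that attains \eqref{eq:r}. Theorem \ref{thm:koebe} applies to that eigenvalue all the same. If a perturbation of norm $\eps$ multiplies its condition number by $(1+t)/(1-t)^3$, where $0<t<1$, then $w_\C(A)\le\eps/t$. For instance, a factor $12$ proves that $w_\C(A)\le2\eps$.
\end{remark}

\section{A bound depending on the dimension}
\label{sec:3}

The next lemma combines an inequality of Smith \cite{Smi67} with one of L\'aszl\'o \cite{Las94}. We include the short proof.

\begin{lemma}
\label{lem:smith}
Let $\Lambda\in\C^{n\times n}$ be diagonal, and let $\mu$ be a simple eigenvalue of $\Lambda+F$ at distance at least $d>0$ from the other eigenvalues. Then its condition number is at most $(1+2\|F\|_F^2/d^2)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
A unitary similarity takes $\Lambda+F$ to an upper triangular matrix $T=Z+F'$, where $T_{11}=\mu$, $Z$ is normal and $\|F'\|_F=\|F\|_F$. Let the subscripts $+$ and $-$ denote strictly upper and strictly lower triangular parts. For each splitting of the indices into $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, the two off-diagonal blocks of a normal matrix have the same Frobenius norm. Summing their squares over $k$ gives $\|Z_+\|_F^2\le(n-1)\|Z_-\|_F^2$. Since $Z_-=-F'_-$,
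\[
\|T_+\|_F\le\sqrt{n-1}\,\|F'_-\|_F+\|F'_+\|_F\le\sqrt n\,\|F\|_F\;.
\]
The condition number of $\mu$ is $\|\ell\|_2$, where $\ell_1=1$ and $(\mu-T_{jj})\ell_j=\sum_{i<j}\ell_iT_{ij}$ for $j\ge2$. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
\[
\|\ell\|_2^2\le\prod_{j=2}^n\Big(1+\frac1{d^2}\sum_{i<j}|T_{ij}|^2\Big)\le\Big(1+\frac{\|T_+\|_F^2}{(n-1)d^2}\Big)^{n-1}\;.
\]
It remains to use $n/(n-1)\le2$.
\end{proof}

\begin{theorem}
\label{thm:dim}
Let $A\in\C^{n\times n}$ have distinct eigenvalues, and let $\|E\|_2\le t\,w_\C(A)$ with $t<1$. Then
\[
\max_j\kappa_j(E)\le\frac{10}{(1-t)^{1-1/n}}\sum_{j=1}^n\kappa_j(0)\;.
\]
\end{theorem}

\begin{proof}
Put $\tau=1-t$ and $\Sigma=\sum_j\kappa_j(0)$. Let $\mu$ be an eigenvalue of $A+E$, with unit eigenvectors $x,y$ and condition number $\kappa$. For $|s|<\tau$ we have $\|E+syx^H\|_2<1$, and the branch starting at $\mu$ has a derivative of modulus $\kappa$ at $s=0$. By Lemma \ref{lem:univ} and Koebe's theorem, its image contains the open disc $\mathcal D$ with center $\mu$ and radius
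\[
d=\kappa\tau/4\;,
\]
and $\mathcal D$ contains no other eigenvalue of $A+E$.

Every $z\in\mathcal D$ is an eigenvalue of a matrix at distance less than $1$ from $A$. Therefore
\[
1\le\|(zI-A)^{-1}\|_2\le\sum_j\frac{\kappa_j(0)}{|z-\lambda_j(0)|}\;.
\]
The mean of $1/|z-\lambda|$ over a disc of radius $d$ is largest when $\lambda$ is the center, and then it equals $2/d$. Averaging over $\mathcal D$ thus gives $d\le2\Sigma$.

Write $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, scaled so that the $j$th column of $X$ and the $j$th row of $X^{-1}$ both have norm $\sqrt{\kappa_j(0)}$. Then $\|X\|_F\|X^{-1}\|_F=\Sigma$. Hence $F=X^{-1}EX$ satisfies $\|F\|_F\le\Sigma$, and $\kappa$ is at most $\Sigma$ times the condition number of $\mu$ as an eigenvalue of $\Lambda+F$. By Lemma \ref{lem:smith} and $d\le2\Sigma$,
\[
\frac\kappa\Sigma\le\Big(1+\frac{2\Sigma^2}{d^2}\Big)^{(n-1)/2}
\le\Big(\frac{\sqrt6\,\Sigma}{d}\Big)^{n-1}
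=\Big(\frac{4\sqrt6}{\tau}\cdot\frac\Sigma\kappa\Big)^{n-1}\;.
\]
So $(\kappa/\Sigma)^n\le(4\sqrt6/\tau)^{n-1}$, and the claim follows from $4\sqrt6<10$.
\end{proof}

\section{Nearly extremal matrices}
\label{sec:4}

We first reduce lower bounds for \eqref{eq:L} to a problem about scalar functions.

\begin{definition}
Let $f=q/p$ be a nonzero rational function with real coefficients, written in lowest terms, with $\deg p=n$ and $\deg q\le n-2$. We call $f$ \emph{$\K$-admissible of degree $n$} if $p-sq$ has only simple roots for every $s\in\K$ with $|s|<1$. We denote by $R(f)$ the largest modulus of a residue of $f$.
\end{definition}

\begin{lemma}
\label{lem:real}
Let $f$ be $\K$-admissible of degree $n$, let $0<t<1$, and let $z_0\in\R$ satisfy $1/t<|f(z_0)|<\infty$. Then
\begin{equation}
\label{eq:real}
L_n^\K(t)\ge\frac{|f(z_0)|^2}{R(f)\,|f'(z_0)|}\;.
\end{equation}
\end{lemma}

\begin{proof}
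Using the companion matrix $C$ of $p$, write $f(z)=\gamma\,v^\tp(zI-C)^{-1}u$ with $\gamma>0$ and real unit vectors $u,v$. Replacing $f(z)$ by $f(\gamma z)$, $C$ by $C/\gamma$ and $z_0$ by $z_0/\gamma$ leaves \eqref{eq:real} unchanged, so we may take $\gamma=1$. Since $f(z)=\mathcal O(z^{-2})$ at infinity, $v^\tp u=0$. The eigenvalues of $C+suv^\tp$ are the roots of $p-sq$.

For $M>1$ define the real matrices
\[
W=I+(M-1)vv^\tp+(M^{-1}-1)uu^\tp\;,\qquad A_M=M^2\,WCW^{-1}\;.
\]
As $M\to\infty$ we have $W/M\to vv^\tp$ and $W^{-1}/M\to uu^\tp$. Hence, uniformly for $\|E\|_F\le1$,
\begin{equation}
\label{eq:conv}
M^{-2}\,W^{-1}(A_M+E)W\longrightarrow C+(u^\tp Ev)\,uv^\tp\;.
\end{equation}
If $E\in\K^{n\times n}$ and $\|E\|_F\le\theta<1$, the limits form a compact set of matrices with distinct eigenvalues. It follows that $\liminf_{M\to\infty}w_\K(A_M)\ge1$.

Let $s_0=1/f(z_0)$ and $E_0=s_0uv^\tp$. Then $\|E_0\|_F=|s_0|<t\,w_\K(A_M)$ for large $M$. For $E=0$ and for $E=E_0$ the two sides of \eqref{eq:conv} are equal. In both cases a spectral projector $P$ of the right-hand side corresponds to the projector $WPW^{-1}$ of $A_M+E$, and
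\[
M^{-2}\|WPW^{-1}\|_2\longrightarrow|v^\tp Pu|\;.
\]
For $E=0$ the numbers $v^\tp Pu$ are the residues of $f$. For $E=E_0$ they are the residues of $v^\tp(zI-C-s_0uv^\tp)^{-1}u=f/(1-s_0f)$, and the one at $z_0$ is $-f(z_0)^2/f'(z_0)$. This proves \eqref{eq:real}.
\end{proof}

\subsection{A polynomial family}
\label{sec:4.1}

When $1-t$ is exponentially small we use the de la Vall\'ee Poussin means of $1/(1-z)$, whose mapping properties were studied by P\'olya and Schoenberg \cite{PS58}.

\begin{proposition}
\label{prop:poly}
If $n\ge2$ and $0<\tau\le5^{-n}$, then $L_n^\C(1-\tau)\ge n\,\tau^{1/n-1}/64$.
\end{proposition}

\begin{proof}
Let $V(z)=\sum_{k=0}^nc_kz^k$, where $c_k=\binom{2n}{n+k}/\binom{2n}n\le1$. The recurrence $(n+k+1)c_{k+1}=(n-k)c_k$ and the binomial theorem give
\begin{align}
z(1+z)V'(z)&=n\big(1-(1-z)V(z)\big)\;,\label{eq:V1}\\
V(z)+V(1/z)-1&=\tbinom{2n}n^{-1}z^{-n}(1+z)^{2n}\;.\label{eq:V2}
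\end{align}
By \eqref{eq:V2}, $\Re V(e^{i\phi})$ is an increasing function of $\cos\phi$. Hence, for $z=e^{i\phi}$,
\[
\Re\big[(1-z^2)V'(z)\big]=2\sin\phi\,\Im\big[zV'(z)\big]=-2\sin\phi\,\frac{\dd}{\dd\phi}\Re V(e^{i\phi})\ge0\;.
\]
The harmonic function on the left is positive at $0$, so it is positive for $|z|<1$. Every critical point of $V$ therefore satisfies $|z|\ge1$. At such a point \eqref{eq:V1} gives $V(z)=1/(1-z)$, and so $\Re V(z)\le1/2$.

It follows that all critical values of $g=1-3\tau(V-\frac12)$ have real part at least $1$. Thus $f=1/g$ is $\C$-admissible of degree $n$. Moreover $0<g(0)<1-\tau$ and $0<V'(0)\le1$. Lemma \ref{lem:real} with $z_0=0$ gives
\[
L_n^\C(1-\tau)\ge\min\{|V'(z)|\colon V(z)=Y\}\;,\qquad Y=\frac12+\frac1{3\tau}\;.
\]
Let $V(z)=Y$. Since $Y\ge5^n/3\ge2^{n+1}$, we have $|z|>2$. Hence $|1\pm z|\ge|z|/2>1$ and $|V(1/z)-1|\le1$. By \eqref{eq:V2},
\[
|1+z|\le2\,|1+z|^2/|z|\le8\,(Y+1)^{1/n}\;.
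\]
By \eqref{eq:V1} we conclude that
\[
|V'(z)|\ge\frac{n\,|1-z|\,(Y-1)}{|z|\,|1+z|}\ge\frac{n\,(Y-1)}{16\,(Y+1)^{1/n}}\;.
\]
Finally, $Y-1\ge1/(4\tau)$ and $Y+1\le1/\tau$.
\end{proof}

\subsection{A rational family}
\label{sec:4.2}

The Koebe function maps the disc onto a slit plane. To imitate it we place half of the poles along a segment and the other half on a large circle. The poles on the circle make $f$ decay at infinity, and their large number keeps each residue small.

Let $Q=T_m/U_{m-1}$ be the quotient of the Chebyshev polynomials of the first and second kind. It is a rational function of degree $m$, and for $z=\cosh\theta$,
\begin{equation}
\label{eq:Q}
Q(z)=\sinh\theta\,\coth m\theta\;,\qquad Q'(z)=\coth\theta\,\coth m\theta-\frac m{\sinh^2m\theta}\;.
\end{equation}
The following properties are proved in Appendix \ref{sec:A}.

\begin{lemma}
\label{lem:Q}
For all sufficiently large $m$ the following holds.
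\begin{enumerate}
\item[1)] If $Q'(z)=0$, then $\Re Q(z)\le m^{-2/3}$.
\item[2)] For $m^{-1/2}\le b\le2$, the equation $Q(z)=b$ has $m-1$ solutions in $(-1,1)$, at which $Q'\ge m$. Its remaining solution lies in $(1,\sqrt5\,]$, and there $Q'=(1+o(1))\sqrt{1+b^2}/b$ as $m\to\infty$, uniformly in $b$.
\end{enumerate}
\end{lemma}

Given $n$, let $m=\lfloor n/2\rfloor$ and $N=n-m$. For parameters $a\in[m^{-1/2},1]$ and $\rho\ge10$ we set $b=a+m^{-2/3}$ and
\begin{equation}
\label{eq:f}
h(z)=1+\frac{2a}{Q(z)-b}\;,\qquad
f(z)=\frac{1-36^{-N}}{1+3a/\rho}\cdot\frac{h(z)}{1+\big(z/(36\rho)\big)^N}\;.
\end{equation}

\begin{proposition}
\label{prop:rat}
For $n$ larger than an absolute constant, the function $f$ in \eqref{eq:f} is $\C$-admissible of degree $n$. Moreover, as $n\to\infty$, uniformly in $a$ and $\rho$,
\begin{equation}
\label{eq:Rf}
R(f)\le\max\Big\{\frac{(2+o(1))\,a^2}{\sqrt{1+a^2}},\ \frac{36\rho}N\Big\}\;.
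\end{equation}
\end{proposition}

\begin{proof}
For $|z|\ge10$ and large $m$, \eqref{eq:Q} gives $|Q(z)|\ge0.9|z|$. Hence $|Q(z)-b|\ge0.7|z|$, and
\begin{equation}
\label{eq:h}
|h(z)-1|\le3a/|z|<1\qquad(|z|\ge10)\;.
\end{equation}
So $f$ has exactly $n$ poles, all simple. They are the $m$ solutions of $Q=b$ and $N$ points on the circle $|z|=36\rho$. Also $f(z)=\mathcal O(z^{-N})$ at infinity.

Let $\Omega=\{|\zeta|>1\}\cup\{\infty\}$. A rational function maps each component of the preimage of $\Omega$ properly onto $\Omega$, with degree equal to the number of poles in that component. To prove that $f$ is admissible it is thus enough to show that no component of $f^{-1}(\Omega)$ contains two poles.

We have $h(z)\in\Omega$ if and only if $Q(z)$ is finite and $\Re Q(z)>m^{-2/3}$. By item 1) of Lemma \ref{lem:Q}, $h$ has no critical point over $\Omega$. As $\Omega$ is simply connected, each component of $h^{-1}(\Omega)$ contains exactly one pole of $h$.

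By \eqref{eq:f} and \eqref{eq:h}, $|f|\le1$ on the circle $|z|=\rho$ and on the $N$ rays $\{|z|\ge\rho,\ z^N>0\}$. A component of $f^{-1}(\Omega)$ outside this circle lies between two consecutive rays, where $f$ has just one pole. Inside the circle $|f|\le|h|$, so a component lying there is contained in a component of $h^{-1}(\Omega)$, and again contains just one pole. This proves admissibility.

By \eqref{eq:h}, the residues at the $N$ outer poles have modulus at most $36\rho/N$. The other residues are bounded in modulus by those of $h$, which equal $2a/Q'$. Now \eqref{eq:Rf} follows from item 2) of Lemma \ref{lem:Q}, because $b=(1+o(1))a$ and $2a/m=o(a^2)$.
\end{proof}

\section{The worst case and the $\delta$-distance to defectivity}
\label{sec:5}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that \eqref{eq:law} holds for all $n\ge2$ and $0<t<1$. Moreover, \eqref{eq:limit} holds for every $0<t<1$.
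\end{theorem}

\begin{proof}
Put $\tau=1-t$. Since $\|E\|_2\le\|E\|_F$, Theorems \ref{thm:koebe} and \ref{thm:dim} give
\begin{equation}
\label{eq:up}
L_n^\C(t)\le\min\big\{(1+t)\,\tau^{-3},\ 10\,n\,\tau^{1/n-1}\big\}\;.
\end{equation}
Only the lower bounds remain to be proved.

\emph{The limit \eqref{eq:limit}.} Fix $a\in(0,1]$ and $t'\in(0,t)$, and put $k=(1+t')/(1-t')$ and $z_0=\sqrt{1+a^2k^2}$. Take $\rho=\sqrt n$ in \eqref{eq:f}. As $n\to\infty$, the functions $f$ converge uniformly in a complex neighborhood of $z_0$ to
\[
f_\infty(z)=\frac{\sqrt{z^2-1}+a}{\sqrt{z^2-1}-a}\;,
\]
and we compute
\[
f_\infty(z_0)=\frac1{t'}>\frac1t\;,\qquad
\frac{f_\infty(z_0)^2}{|f_\infty'(z_0)|}=\frac{a^2k(k+1)^2}{2z_0}\;.
\]
Lemma \ref{lem:real} and Proposition \ref{prop:rat} yield
\[
\liminf_{n\to\infty}L_n^\C(t)\ge\frac{k(k+1)^2}4\,\frac{\sqrt{1+a^2}}{z_0}
=\frac{1+t'}{(1-t')^3}\sqrt{\frac{1+a^2}{1+a^2k^2}}\;.
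\]
Letting $a\to0$ and then $t'\to t$ proves \eqref{eq:limit}.

\emph{The lower bound in \eqref{eq:law}.} The range $\tau\le5^{-n}$ is covered by Proposition \ref{prop:poly}. For any fixed $\tau_0>0$ and $\tau\ge\tau_0$ we have $L_n^\C(t)\ge1\ge\tau_0^3\Phi_n(t)$. We may therefore assume that $5^{-n}<\tau<\tau_0$, where $\tau_0$ is a small absolute constant. This forces $n$ to be large, and the symbols $o(\cdot)$ below refer to $\tau\to0$, uniformly in this range. In \eqref{eq:f} we choose
\[
a=\max\{2\tau,\,m^{-1/2}\}\;,\qquad z_0=a/\tau\ge2\;,\qquad\rho=6z_0\;.
\]
Then $b=o(1)$ and $3a/\rho=\tau/2$. We also have $(z_0/(36\rho))^N=216^{-N}$ and
\[
N\,216^{-N}\le36^{-N}\le6^{-n}=o(\tau)\;.
\]
Since $z_0\ge2$, \eqref{eq:Q} gives
\[
0.8\,z_0\le Q(z_0)-b\le(1+o(1))\,z_0\;,\qquad|Q'(z_0)|\le1.2\;.
\]
Hence $h(z_0)\ge1+(2-o(1))\tau$, and so
\[
f(z_0)\ge1+\big(\tfrac32-o(1)\big)\tau>\frac1t\;,\qquad
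\Big|\frac{f'(z_0)}{f(z_0)}\Big|\le\frac{2.4\,a}{0.64\,z_0^2}+\frac{N\,216^{-N}}{z_0}\le\frac{4\tau}{z_0}\;.
\]
Thus $f(z_0)^2/|f'(z_0)|\ge a/(4\tau^2)$. By \eqref{eq:Rf}, $R(f)\le\max\{3a^2,\,432\,a/(n\tau)\}$. Lemma \ref{lem:real} now gives
\[
L_n^\C(t)\ge\min\Big\{\frac1{12\,a\tau^2},\ \frac n{1728\,\tau}\Big\}\;.
\]
If $a=2\tau$, the first term equals $\tau^{-3}/24$. Otherwise $1/(a\tau)\ge2/a^2=2m\ge n/2$, and the first term is at least $n/(24\tau)$. As $n/\tau\ge n\tau^{1/n-1}$, in both cases $L_n^\C(t)\ge\Phi_n(t)/1728$.
\end{proof}

\begin{corollary}
\label{cor:delta}
Let $\K=\C$, $n\ge2$ and $0<\Delta<1$. For every $A\in\C^{n\times n}$ with distinct eigenvalues, and for $\delta=\Delta\,r(0)$,
\begin{equation}
\label{eq:delta}
0\le1-\frac{\eps^{\delta,*}}{w_\C(A)}\le\min\big\{(2\Delta)^{1/3},\ (10\,n\Delta)^{n/(n-1)}\big\}\;.
\end{equation}
For all $n$ and $\Delta$, some $A$ attains the upper bound up to an absolute constant factor.
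\end{corollary}

\begin{proof}
If $\eps^{\delta,*}/w_\C(A)<t<1$, then $r(t\,w_\C(A))\le\delta$, and so $L_n^\C(t)\ge1/\Delta$. By \eqref{eq:up}, $1-t$ is at most the right-hand side of \eqref{eq:delta}. This proves the bound.

Conversely, fix $0<c'<\min\{1,c^2\}$ and define $t$ by
\[
1-t=c'\min\{\Delta^{1/3},\,(n\Delta)^{n/(n-1)}\}\;.
\]
Then $\Phi_n(t)\ge1/(\sqrt{c'}\,\Delta)$, so $L_n^\C(t)>1/\Delta$ by Theorem \ref{thm:main}. Hence some $A$ satisfies $r(t\,w_\C(A))<\Delta\,r(0)$, which implies $\eps^{\delta,*}\le t\,w_\C(A)$.
\end{proof}

\begin{remark}
For a fixed matrix that follows the square-root model of \cite{BGMN}, the error in \eqref{eq:delta} is of order $\delta^2$ as $\delta\to0$. The corollary shows that this rate is not uniform in $A$ once $n\ge3$. The matrices used for the lower bounds are very far from normal, and we make no claim about typical matrices.
\end{remark}

\subsection*{Example: matrices of order two}

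For both fields we have $L_2^\K(t)=(1-t)^{-1/2}$. The lower bound follows from Lemma \ref{lem:real} with $f(z)=1/(1-z^2)$ and $z_0\searrow\sqrt{1-t}$.

For the upper bound we may assume that $A$ and $E$ have zero trace. Let $\sigma_1\ge\sigma_2>0$ be the singular values of $A$, and let $\phi=\arctan(\sigma_2/\sigma_1)$. The Schur form shows that both eigenvalues satisfy
\[
\kappa^2=\frac12+\frac{\|A\|_F^2}{4|\det A|}=\frac12\Big(1+\frac1{\sin2\phi}\Big)\;.
\]
The matrix $A$ is unitarily similar, and orthogonally similar if it is real, to a matrix with zero diagonal. Deleting the smaller off-diagonal entry shows that $w_\K(A)\le\sigma_2$. A perturbation with $\|E\|_F\le t\sigma_2$ moves the point $(\sigma_1,\sigma_2)$ by at most $t\sigma_2$, so it decreases $\phi$ by at most $\arcsin(t\sin\phi)\le t\phi$. By concavity, $\sin(2(1-t)\phi)\ge(1-t)\sin2\phi$. Hence $\kappa^2$ grows by a factor of at most $1/(1-t)$.

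\section{The real structured case}
\label{sec:6}

Theorems \ref{thm:koebe} and \ref{thm:dim} hold in particular for real perturbations of a real matrix, provided their size is measured against $w_\C(A)$. They have no counterpart if it is measured against $w_\R(A)$.

\begin{theorem}
\label{thm:R}
For all $n\ge3$ and $0<t<1$ we have $L_n^\R(t)=\infty$. Consequently, for every $\Delta\in(0,1)$ there is $A\in\R^{n\times n}$ with distinct eigenvalues whose real $\delta$-distance, with $\delta=\Delta\,r(0)$, is at most $t\,w_\R(A)$.
\end{theorem}

\begin{proof}
For $a,\ell>0$ let
\[
g(z)=(z^3+az+1)\prod_{j=1}^{n-3}\Big(1-\frac z{j\ell}\Big)\;,\qquad f(z)=\frac2{t\,g(z)}\;.
\]
Fix $a$ and let $\ell\to\infty$. Locally uniformly in $z$, and uniformly for real $s$ with $|s|\le2/t$,
\[
g(z)-s\longrightarrow z^3+az+1-s\;,\qquad
\ell^{-3}\big(g(\ell z)-s\big)\longrightarrow z^3\prod_{j=1}^{n-3}\Big(1-\frac zj\Big)\;.
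\]
The cubic has discriminant $-4a^3-27(1-s)^2\le-4a^3$, so its roots are uniformly separated. For large $\ell$ the polynomial $g-s$ therefore has three distinct bounded roots, and one root $(j+o(1))\ell$ for each $j=1,\dots,n-3$. Hence $f$ is $\R$-admissible of degree $n$.

The residues of $1/g$ at the points $j\ell$ are $\mathcal O(\ell^{-2})$. At a root $z$ of $z^3+az+1$ the residue tends to $1/(3z^2+a)$, whose modulus is close to $1/3$ when $a$ is small. Thus $R(f)\le2/t$ for small $a$ and large $\ell$. Since $f(0)=2/t$, Lemma \ref{lem:real} with $z_0=0$ gives $L_n^\R(t)\ge1/|g'(0)|$. The right-hand side tends to $1/a$ as $\ell\to\infty$, and $a$ is arbitrarily small.
\end{proof}

\begin{remark}
In this example three eigenvalues pass close to one another, but the pencil has its collisions at non-real values of the parameter. A large relative drop of $r$ under real perturbations always indicates, by Theorem \ref{thm:koebe}, a complex defective matrix at a comparable or smaller distance. By itself it does not indicate a real one.
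\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:Q}}
\label{sec:A}

From \eqref{eq:Q} and $\sinh^{-2}m\theta=\coth^2m\theta-1$ we obtain the identity
\begin{equation}
\label{eq:ric}
(z^2-1)\,Q'=m\,(z^2-1-Q^2)+zQ\;.
\end{equation}

\textit{1)} Let $Q'(z)=0$, and write $z=\cosh\theta$ with $\xi=\Re\theta\ge0$. If $\xi>0$, then \eqref{eq:Q} gives $\coth\theta\,\sinh2m\theta=2m$, whence $\tanh\xi\,\sinh2m\xi\le2m$. So in all cases $\xi\le m^{-3/4}$ for large $m$. By \eqref{eq:ric},
\[
\Big(Q-\frac z{2m}-\sinh\theta\Big)\Big(Q-\frac z{2m}+\sinh\theta\Big)=\Big(\frac z{2m}\Big)^2\;.
\]
One of the two factors has modulus at most $|z|/(2m)$. Hence $Q(z)$ lies within $|z|/m$ of one of $\pm\sinh\theta$, and for large $m$,
\[
\Re Q(z)\le\sinh\xi+\frac{\cosh\xi}m\le m^{-2/3}\;.
\]

\textit{2)} For $j=1,\dots,m-1$, the function $Q(\cos\phi)=\sin\phi\,\cot m\phi$ goes from $+\infty$ to $0$ as $\phi$ runs from $j\pi/m$ to $(j+\frac12)\pi/m$. This gives $m-1$ solutions of $Q=b$ in $(-1,1)$. At each of them \eqref{eq:ric} and $mb\ge1$ give
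\[
Q'=m+\frac{b\,(mb-z)}{1-z^2}\ge m\;.
\]
Since $Q(1)=1/m<b$ and $Q(+\infty)=+\infty$, there is a further solution $z=\cosh\theta$ with $\theta>0$. There are no others, as $Q$ has degree $m$.

From $\coth m\theta\ge1$ we get $\sinh\theta\le b\le2$, hence $z\le\sqrt5$ and $\sinh\theta\le2\theta$. From $\coth m\theta\le1+1/(m\theta)$ we then get $b\le\sinh\theta+2/m$. Thus $\sinh\theta=(1+o(1))\,b$ and $m\theta\to\infty$, uniformly in $b$. Finally, by \eqref{eq:Q} and $\tanh\theta\le\theta$,
\[
Q'(z)=\coth\theta\,\Big(\coth m\theta-\frac{m\tanh\theta}{\sinh^2m\theta}\Big)=(1+o(1))\,\frac{\sqrt{1+b^2}}b\;,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AB05}
R.~Alam and S.~Bora, \emph{On sensitivity of eigenvalues and eigendecompositions of matrices}, Linear Algebra Appl. \textbf{396} (2005), 273--301.

\bibitem{ABBO11}
R.~Alam, S.~Bora, R.~Byers and M.~L. Overton, \emph{Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components}, Linear Algebra Appl. \textbf{435} (2011), 494--513.

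\bibitem{BDM93}
Z.~Bai, J.~Demmel and A.~McKenney, \emph{On computing condition numbers for the nonsymmetric eigenproblem}, ACM Trans. Math. Software \textbf{19} (1993), 202--223.

\bibitem{BGKS}
J.~Banks, J.~Garza-Vargas, A.~Kulkarni and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, arXiv:1912.08805.

\bibitem{BGMN}
P.~Butt\`a, N.~Guglielmi, M.~Manetta and S.~Noschese, \emph{Differential equations for real-structured (and unstructured) defectivity measures}, arXiv:1404.3592.

\bibitem{Col26}
M.~J. Colbrook, \emph{Deterministic regularisation of the nonsymmetric eigenproblem}, arXiv:2611.28614.

\bibitem{Dem87}
J.~W. Demmel, \emph{On condition numbers and the distance to the nearest ill-posed problem}, Numer. Math. \textbf{51} (1987), 251--289.

\bibitem{Dur83}
P.~L. Duren, \emph{Univalent Functions}, Springer, New York, 1983.

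\bibitem{Las94}
L.~L\'aszl\'o, \emph{An attainable lower bound for the best normal approximation}, SIAM J. Matrix Anal. Appl. \textbf{15} (1994), 1035--1043.

\bibitem{NP26}
V.~Noferini and F.~Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313.

\bibitem{PS58}
G.~P\'olya and I.~J. Schoenberg, \emph{Remarks on de la Vall\'ee Poussin means and convex conformal maps of the circle}, Pacific J. Math. \textbf{8} (1958), 295--334.

\bibitem{Sma81}
S.~Smale, \emph{The fundamental theorem of algebra and complexity theory}, Bull. Amer. Math. Soc. (N.S.) \textbf{4} (1981), 1--36.

\bibitem{Smi67}
R.~A. Smith, \emph{The condition numbers of the matrix eigenvalue problem}, Numer. Math. \textbf{10} (1967), 232--240.

\bibitem{Wil72}
J.~H. Wilkinson, \emph{Note on matrices with a very ill-conditioned eigenproblem}, Numer. Math. \textbf{19} (1972), 176--178.

\end{thebibliography}

\end{document}
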